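# A SHORT PROOF OF THE BASIS PATH THEOREM FOR RELU RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rescaling a hidden node of a ReLU network changes its weights but preserves the product of the weights along every input-to-output path. The paper *Path Space for Recurrent Neural Networks with ReLU Activations* uses these products as parameters. Its main theorem says that, in a recurrent network with $m$ weights and $h$ hidden nodes, the Skeleton Method selects $m-h$ paths whose values generate all path values, and that no smaller set does so. We prove this theorem from the definitions in four short paragraphs. After one outgoing weight of each hidden node is rescaled to $1$, every other weight is a selected path value or a quotient of two. Generation follows by multiplying these quotients, and minimality follows by counting weights in $\{\pm1\}$. The proof needs no induction on the network, matrix rank or earlier theorem. The same argument gives that paper's other two theorems and extends to stacked networks.

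## 1 INTRODUCTION

A ReLU network computes the same function after the weights entering a hidden node are multiplied by $c>0$ and those leaving it are divided by $c$. Path values do not see this redundancy, which has made them useful in optimization (Neyshabur et al., 2015a; Meng et al., 2018). However, they satisfy many multiplicative relations. To use them as coordinates, one needs a smallest family from which the others can be recovered. The members of such a family are called *basis paths*.

In a recurrent neural network (RNN), paths can be arbitrarily long and can reuse a weight. Anonymous (n.d.), cited below as PS-RNN, shows that an explicit family of $m-h$ short paths is nevertheless a basis (Theorem 3 there). That argument reduces long paths to short ones by linear combinations of counting vectors. It then imports the feedforward rank theorem of Meng et al. (2018) and adds one path for each recurrent weight.

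We replace all of these stages with one observation: **suitably rescaled weights can be read off from the selected path values.** We use it in three ways. First, every path value is a product of rescaled weights, so the selected paths generate all paths, whatever their length. Second, any generating set must distinguish the $2^{m-h}$ rescaled weight vectors with entries $\pm1$, so it has at least $m-h$ members. Third, after a correction of signs the rescaled network reproduces the original activations.

The theorem is due to PS-RNN, and fixing one weight per node is an established device. Our contribution is the short proof, given in full in Appendix A.1.

## 2 BACKGROUND

This section fixes notation and describes the earlier proofs.

### 2.1 PATHS AND RESCALING IN RELU RNN

A ReLU RNN with $d$ inputs, $h$ hidden nodes and $K$ outputs, where $d,h,K\ge1$, computes

$$z_0=0,\qquad z_t=\sigma(W^ix_t+W^rz_{t-1}),\qquad y_t=W^oz_t, \tag{1}$$

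with $\sigma(z)=\max(z,0)$ applied entrywise. Its *reduction graph* has a node for each unit and a directed edge for each entry of $W^i$, $W^r$ and $W^o$. The edges of $W^r$, including loops, are *recurrent*. There are $m=dh+h^2+hK$ edges in total.

**Definition 1 (Paths).** *A path is a directed walk $p=e_1\cdots e_n$ in the reduction graph from an input to an output. Nodes and edges may repeat. Its value at a weight vector $w$ is $v_p(w)=w_{e_1}\cdots w_{e_n}$.*

These are the paths of the unrolled network with their time labels erased. Time shifts of a path have the same value, so nothing is lost by identifying them. A path in the unrolled network is *active* if each hidden node it visits is positive at the time of the visit.

Weights range over $\mathcal W=(\mathbb R\setminus\{0\})^m$, in agreement with the nonzero coordinates of the path space in PS-RNN.

Take a nonzero real number $c_j$ for each hidden node $j$, and put $c_x=1$ at inputs and outputs. The *rescaling* $c\cdot w$ is defined by

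$$(c\cdot w)_e=\frac{c_y}{c_x}\,w_e\qquad\text{for each edge } e:x\to y. \tag{2}$$

The factors $c_y/c_x$ telescope along a path, so

$$v_p(c\cdot w)=v_p(w)\qquad\text{for every path } p. \tag{3}$$

Negative factors are allowed. They may change the function (1), but they preserve path values.

### 2.2 RELATED WORKS

For acyclic networks, the number $m-h$ has been derived several times. Neyshabur et al. (2015b, Theorem 4) obtain it as the generic rank of the path Jacobian. Meng et al. (2018) obtain it as the rank of the edge–path incidence matrix and introduce the skeleton construction. Zhu et al. (2019) use induction on layers and an edge-swapping argument. Marcotte et al. (2025) prove matching rank bounds with the help of an external graph theorem, as described by Verbockhaven (2026). The latter gives the most recent elementary proof we know. It uses a topological order, induction on hidden nodes, and row and column operations. Applying any of these results to an RNN requires a further argument for cycles.

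For graphs with cycles, the count has a classical explanation. Merging all inputs and outputs gives a strongly connected graph on $h+1$ nodes. Its cycle space has dimension $m-h$ and has an integral basis of directed cycles (see Hartmann et al., 1995). The same dimension count underlies basis path testing of programs (McCabe, 1976). This route rests on cycle space theory, and one must still check that the particular paths selected by the Skeleton Method form a basis.

The closest precedents for our method are those that fix weights. Meng et al. (2018) hold one skeleton weight per hidden node fixed during training. Yi et al. (2019), building on their theorem, note that the remaining weights then correspond bijectively to basis path values. Bona-Pellissier et al. (2022) use signed rescalings, and fix one outgoing weight per node to construct charts for feedforward networks. An older form of the idea is the canonical form of a matrix under diagonal similarity (Engel & Schneider, 1982). We take the weight-to-path correspondence as the starting point and deduce the basis theorem from it.

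Our sign count is the familiar counting proof of a dimension bound over the two-element field. For activations we use, and reprove, the positive rescaling invariance of RNNs (Neyshabur et al., 2016). Feedforward counterparts of our Theorem 2 appear in Meng et al. (2018) and Stock & Gribonval (2021).

## 3 BASIS PATHS FOR RELU RNN

We begin with an example, then recall the definitions of PS-RNN and state its main theorem.

### 3.1 DEFINITION OF BASIS PATHS

Consider one hidden node with input weights $a,a'$, loop weight $r$ and output weights $b,b'$. Rescaling by $c=b$ turns $(a,a',r,b,b')$ into

$$\Big(ab,\quad a'b,\quad \frac{arb}{ab},\quad 1,\quad \frac{ab'}{ab}\Big).$$

Only four path values occur here: $ab$, $a'b$, $arb$ and $ab'$. Any other path can be evaluated by multiplying the new weights along it. For instance,

$$a'r^nb'=(a'b)\Big(\frac{arb}{ab}\Big)^{n}\,\frac{ab'}{ab}.$$

The example also shows why zero weights are excluded. If $a=b=0$, those four values vanish and say nothing about $a'b'$.

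**Definition 2 (Basis Paths).** *A finite set $\mathcal Q$ of paths is generating if, for every path $p$, there are integers $\alpha_q$ such that*

$$v_p(w)=\prod_{q\in\mathcal Q}v_q(w)^{\alpha_q}\qquad\text{for all } w\in\mathcal W.$$

*A generating set of least cardinality is a set of basis paths.*

PS-RNN also asks that $\alpha\ne0$, which is automatic because $v_p$ is not constant. It does not specify the range of the exponents. We use integers because path values can be negative. The remark after the proof in Appendix A.1 covers real exponents as well.

### 3.2 IDENTIFYING BASIS PATHS THROUGH RESCALING

> **Skeleton Method** (PS-RNN)
>
> (1) For each hidden node $j$, choose any edge $a_j$ from an input to $j$ and any edge $b_j$ from $j$ to an output. These are the *skeleton edges*.
>
> (2) Let $\mathcal P_b$ consist of the paths that take at most one step along a non-skeleton edge.

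Recurrent edges are never skeleton edges. The sets $\mathcal P_{b_1}$ and $\mathcal P_{b_2}$ of PS-RNN are the members of $\mathcal P_b$ without and with a recurrent edge, respectively.

**Theorem 1.** *For every choice of skeleton edges:*

1. *$\mathcal P_b$ has exactly $m-h$ members.*
2. *$\mathcal P_b$ is generating.*
3. *If the values on a set $\mathcal Q$ of paths determine the values on $\mathcal P_b$ throughout $\mathcal W$, by any rule whatsoever, then $|\mathcal Q|\ge m-h$.*

*Hence $\mathcal P_b$ is a set of basis paths, and the number of basis paths is* #(weights) − #(hidden nodes).

The proof is in Appendix A.1. As in the example, it rescales each $b_j$ to weight $1$ and solves for the other weights.

The final assertion is Theorem 3 of PS-RNN. Part 2 also gives Theorem 1 of PS-RNN, that paths with at most one recurrent edge generate all paths, since every member of $\mathcal P_b$ is of this kind. For the same reason, the theorem remains true if we keep only the paths that fit within a fixed sequence length $T\ge2$.

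## 4 PATH SPACE AND DEEPER NETWORKS

The same reconstruction of weights shows that basis path values are free coordinates and that, together with $h$ signs, they describe the network. Part 2 below contains Theorem 2 of PS-RNN.

**Theorem 2.**

1. *Every vector in $(\mathbb R\setminus\{0\})^{m-h}$ is the vector of values on $\mathcal P_b$ of some $w\in\mathcal W$.*
2. *For each hidden node $j$, fix any edge $f_j$ from $j$ to an output. From the values on any set of basis paths and the signs of the $w_{f_j}$, one can compute all activation statuses and outputs on every input sequence.*

The argument also applies to stacked RNNs, skip connections, and biases viewed as extra inputs. Definitions 1 and 2 make sense in the following setting without change.

**Theorem 3.** *Let a finite directed graph have $m$ edges, with loops and parallel edges allowed. Partition its nodes into inputs, outputs and $h$ hidden nodes. Suppose that no edge enters an input and that every non-input node lies on a path. Then the graph has a set of $m-h$ basis paths. Moreover, the vectors counting how often each path uses each edge span a real vector space of dimension $m-h$.*

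For acyclic graphs, the last assertion is the rank theorem of Meng et al. (2018) and Verbockhaven (2026, Theorem 2). Thus the method also proves the result that PS-RNN imports. Theorems 2 and 3 are proved in Appendices A.2 and A.3, and neither is needed for Theorem 1.

## 5 CONCLUSION

The basis path theorem follows from one formula for rescaled weights. (1) **Recurrence needs no separate treatment.** A repeated edge contributes a repeated factor. (2) **Minimality follows from the pigeonhole principle.** It holds even when arbitrary rules may be used to recover path values. (3) **Depth needs no induction.** It is enough to replace skeleton edges with skeleton walks.

## REFERENCES

Anonymous. Path space for recurrent neural networks with ReLU activations. Manuscript under double-blind review, n.d.

Joachim Bona-Pellissier, François Malgouyres, and François Bachoc. Local identifiability of deep ReLU neural networks: the theory. *arXiv:2206.07424*, 2022.

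Gernot M. Engel and Hans Schneider. Algorithms for testing the diagonal similarity of matrices and related problems. *SIAM Journal on Algebraic and Discrete Methods*, 3(4), 1982.

Mark Hartmann, Hans Schneider, and Michael H. Schneider. Integral bases and $p$-twisted digraphs. *European Journal of Combinatorics*, 16:357–369, 1995.

Sibylle Marcotte, Gabriel Peyré, and Rémi Gribonval. Intrinsic training dynamics of deep neural networks. arXiv preprint, 2025.

Thomas J. McCabe. A complexity measure. *IEEE Transactions on Software Engineering*, SE-2(4):308–320, 1976.

Qi Meng, Shuxin Zheng, Huishuai Zhang, Wei Chen, Qiwei Ye, Zhi-Ming Ma, Nenghai Yu, and Tie-Yan Liu. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. *arXiv:1802.03713*, 2018. ICLR 2019.

Behnam Neyshabur, Ruslan Salakhutdinov, and Nathan Srebro. Path-SGD: Path-normalized optimization in deep neural networks. *arXiv:1506.02617*, 2015a.

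Behnam Neyshabur, Ryota Tomioka, Ruslan Salakhutdinov, and Nathan Srebro. Data-dependent path normalization in neural networks. *arXiv:1511.06747*, 2015b.

Behnam Neyshabur, Yuhuai Wu, Ruslan Salakhutdinov, and Nathan Srebro. Path-normalized optimization of recurrent neural networks with ReLU activations. *arXiv:1605.07154*, 2016.

Pierre Stock and Rémi Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *arXiv:2107.09370*, 2021.

Manon Verbockhaven. Rank and computation of the pathlifting Jacobian of a DAG ReLU network. *arXiv:2609.18682*, 2026.

Mingyang Yi, Qi Meng, Wei Chen, Zhi-Ming Ma, and Tie-Yan Liu. Positively scale-invariant flatness of ReLU neural networks. *arXiv:1903.02237*, 2019.

Juanping Zhu, Qi Meng, Wei Chen, and Zhi-Ming Ma. Interpreting basis path set in neural networks. *arXiv:1910.09402*, 2019.

## APPENDIX

## A PROOF OF THEOREMS

### A.1 PROOF OF THEOREM 1

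**Counting.** Call an edge *free* if it is none of the $b_j$. For a free edge $e:x\to y$, let $p_e=a_x\,e\,b_y$, omitting $a_x$ if $x$ is an input and $b_y$ if $y$ is an output. The paths with no non-skeleton step are the paths $a_jb_j=p_{a_j}$. For a non-skeleton edge $e$, the only path whose sole non-skeleton step is $e$ is $p_e$. So $e\mapsto p_e$ is a bijection from the $m-h$ free edges onto $\mathcal P_b$.

**Reading off the weights.** Call $u\in\mathcal W$ *normalized* if $u_{b_j}=1$ for all $j$. For such $u$, the value $v_{p_e}(u)$ is $u_e$ if $e$ leaves an input, and $u_{a_j}u_e$ if $e$ leaves the hidden node $j$. Since $a_j$ leaves an input, every free edge satisfies

$$u_e=\begin{cases}v_{p_e}(u)&\text{if $e$ leaves an input,}\\[2pt] v_{p_e}(u)\,/\,v_{p_{a_j}}(u)&\text{if $e$ leaves the hidden node $j$.}\end{cases} \tag{4}$$

**Generation.** Given $w\in\mathcal W$, rescale it by $c_j=w_{b_j}$. The result $u=c\cdot w$ is normalized by (2) and has the same path values as $w$ by (3). Hence $v_p(w)$ is the product of the $u_e$ over the free edges of $p$, with repetitions. Substituting (4) expresses it as a product of integer powers of the values $v_q(u)=v_q(w)$, $q\in\mathcal P_b$. The exponents depend only on $p$.

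**Minimality.** Suppose the values on $\mathcal Q$ determine those on $\mathcal P_b$. By (4), distinct normalized vectors then have distinct lists of values on $\mathcal Q$. There are $2^{m-h}$ normalized vectors with all entries $\pm1$, and their lists lie in $\{\pm1\}^{\mathcal Q}$. Therefore $2^{m-h}\le2^{|\mathcal Q|}$. ∎

**Remark (real exponents).** Suppose Definition 2 is read with real exponents, and its identities are required only for positive weights. The set $\mathcal P_b$ is still generating. If $\mathcal Q$ is generating in this sense, then by (4) its values determine every positive normalized $u$. So the linear map

$$(\log u_e)_{e\text{ free}}\longmapsto(\log v_q(u))_{q\in\mathcal Q}$$

from $\mathbb R^{m-h}$ to $\mathbb R^{\mathcal Q}$ is injective, and again $|\mathcal Q|\ge m-h$.

### A.2 PROOF OF THEOREM 2

For part 1, let $\tau_e\ne0$ be the value prescribed for $p_e$. Put $u_{b_j}=1$ for all $j$. For a free edge $e$, put $u_e=\tau_e$ if $e$ leaves an input, and $u_e=\tau_e/\tau_{a_j}$ if $e$ leaves the hidden node $j$. Then $v_{p_e}(u)=\tau_e$ for every free $e$.

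For part 2, the values on any set of basis paths give those on $\mathcal P_b$. Formula (4) then gives the normalized vector $u=c\cdot w$, where $c_j=w_{b_j}$. Choose $s_j\in\{\pm1\}$ so that $u_{f_j}/s_j$ has the given sign of $w_{f_j}$, and set $\widetilde w=s\cdot u$. This vector is computed from the given data alone.

We have $\widetilde w=\lambda\cdot w$ with $\lambda_j=s_jc_j$. Since $\widetilde w_{f_j}=w_{f_j}/\lambda_j$ has the sign of $w_{f_j}$, each $\lambda_j$ is positive. With $D=\operatorname{diag}(\lambda_1,\dots,\lambda_h)$, the matrices of $\widetilde w$ are

$$DW^i,\qquad DW^rD^{-1},\qquad W^oD^{-1}.$$

Because $\sigma(Dz)=D\sigma(z)$, induction on $t$ in (1) gives $\widetilde z_t=Dz_t$, and hence $\widetilde y_t=y_t$. Running the network $\widetilde w$ therefore gives the activation statuses and outputs of $w$. ∎

### A.3 PROOF OF THEOREM 3

For each non-input node $x$, let $a_x$ be the last edge of a shortest walk from the set of inputs to $x$. Following these edges backward from $x$ decreases the distance from the inputs, so it defines a walk $A_x$ from an input to $x$. For each hidden node $j$, let $b_j$ be the first edge of a shortest walk from $j$ to the set of outputs. Following these edges forward likewise defines a walk $B_j$ from $j$ to an output. Let $A_x$ be empty at inputs and $B_y$ be empty at outputs.

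Define free edges and normalized vectors as in A.1. For each free edge $e:x\to y$, put $p_e=A_x\,e\,B_y$, and let $\mathcal P_b$ be the set of these paths. Since $e$ is the last free edge of $p_e$, they are distinct, and $|\mathcal P_b|=m-h$.

For a non-input node $x$, the path $A_xB_x$ belongs to $\mathcal P_b$. Indeed, the first edge of $A_x$ leaves an input and so is free. Let $e:x'\to y'$ be the last free edge of $A_x$. The part of $A_xB_x$ before $e$ is $A_{x'}$. The part after $e$ uses only edges $b_j$ and ends at an output, so it is $B_{y'}$. Thus $A_xB_x=p_e$.

For normalized $u$, the product of the weights on each $B_y$ is $1$. So every free edge $e:x\to y$ satisfies

$$u_e=\begin{cases}v_{p_e}(u)&\text{if $x$ is an input,}\\[2pt] v_{p_e}(u)\,/\,v_{A_xB_x}(u)&\text{otherwise.}\end{cases} \tag{5}$$

Given $w\in\mathcal W$, let $c_j$ be the product of its weights along $B_j$. If $b_j$ ends at $y$, then $c_j=w_{b_j}c_y$, so $c\cdot w$ is normalized. With this rescaling, and with (5) in place of (4), the generation and minimality arguments of A.1 apply unchanged, as does the remark on real exponents. Hence $\mathcal P_b$ is a set of basis paths for both integer and real exponents.

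Finally, let $C_p$ be the edge-count vector of $p$. Taking logarithms shows that $v_p=\prod_qv_q^{\alpha_q}$ on positive weights if and only if $C_p=\sum_q\alpha_qC_q$. The dimension of the span of the $C_p$ is therefore the least size of a set that generates with real exponents, which is $m-h$. ∎
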